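\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\No}{N}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\KL}{KL}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\uw}{\underline{w}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}

\title{Consistent Model-based Clustering\\ with a Misspecified Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Bayesian mixture model can estimate the number of clusters consistently when its kernel is exactly right, but an arbitrarily small error in the kernel can drive the estimate to infinity. Zeng, Miller and Duan left recovery under misspecification as an open problem. In this article, we show that the ordinary posterior of their quasi-Bernoulli mixture achieves it when the Gaussian kernel is made wider than the clusters. We first determine the limit of the posterior number of clusters for every distribution with a density and a finite second moment: it is the number of support points of the Kullback--Leibler projection onto the model. We then prove that the posterior recovers the number of sub-Gaussian clusters of arbitrary, unequal shapes. The required separation does not depend on the dimension and is optimal up to a constant, and the required sample size is polynomial in the dimension and the inverse of the smallest weight. Sub-Gaussianity is necessary for a finite limit. On the line, separation can be dispensed with: for every finite Gaussian location mixture, a slightly widened kernel applied to clipped data returns the correct number of clusters for all densities in a weak neighborhood of that mixture.
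\end{abstract}

\section{Introduction}

A mixture model explains a sample $y=(y_1,\dots,y_n)$ in $\R^d$ as the superposition of several subpopulations. In its most familiar form,
\[
y_i \stackrel{iid}\sim \sum_{l} w_l \No(\theta_l,\sigma^2I_d),
\]
with a prior on the weights $w_l$ and the locations $\theta_l$. Observations allocated to the same component form a cluster, and the number $T$ of clusters is reported as an estimate of the number of subpopulations.

When the data come from the model, the validity of this estimate depends on the prior. It is inconsistent under Dirichlet and Pitman--Yor processes with fixed parameters \citep{MH14}. It is consistent under a prior on the number of components \citep{Nobile,MH18,GHN}, and under the quasi-Bernoulli process of \citet{ZMD}, which retains the convenience of an infinite stick-breaking construction.

Real clusters, however, are not exactly Gaussian. \citet{CCB} proved that the posterior number of components diverges when the data distribution lies in the Kullback--Leibler support of the prior without being a finite mixture of the kernels. In view of this, \citet{ZMD} name recovery under misspecification as their first open problem, and they suggest making the kernel more flexible. Other authors have changed the inference itself. \citet{MD} coarsen the likelihood, so that the posterior no longer concentrates. \citet{ZDR} replace the mixture by a spanning forest, and obtain consistency when the overlap between clusters vanishes as $n$ grows.

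We show that the usual posterior suffices if one moves in the opposite direction and makes the kernel \emph{too wide}. A kernel narrower than a cluster rewards splitting that cluster at every sample size. A wider kernel penalizes splitting, and the penalty survives changes in the shape of the cluster. The correctly specified kernel lies on the border between these two regimes, which explains its fragility. Theorem~\ref{thm:limit} identifies what the posterior counts under an arbitrary data density. Theorem~\ref{thm:main} shows, with finite-sample bounds, that it counts separated sub-Gaussian clusters correctly. Theorem~\ref{thm:line} treats arbitrarily overlapping clusters on the line.

Several lines of earlier work are close to ours. \citet{KV} and \citet{GHN} proved that a misspecified mixture posterior contracts to the Kullback--Leibler projection. Contraction does not determine $T$, and \citet{GHN} leave open how the projection relates to the true clusters. The optimality condition for the projection goes back to \citet{Lindsay}. The role of the kernel variance as a resolution is familiar from rate-distortion theory and deterministic annealing \citep{Rose}, and from the study of modal partitions \citep{Rajkowski}. \citet[Appendix~C]{PS} showed that the nonparametric maximum likelihood estimator has exactly $k$ atoms for univariate data in $k$ tight groups spaced $C\sqrt{\log k}$ apart; our Lemma~\ref{lem:margin} is a dimension-free, sub-Gaussian counterpart. Separation of order $\sqrt{\log k}$ is the threshold for learning spherical Gaussian mixtures from polynomially many samples \citep{RV}, and \citet{HL} and \citet{KSS} give moment-based algorithms for non-Gaussian clusters. To our knowledge, no earlier result shows that a standard mixture posterior recovers the number of overlapping clusters of unknown shape.

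\section{Quasi-Bernoulli Mixtures with a Misspecified Kernel}

This section states the model and the results. All proofs are in the appendix.

\subsection{Model Construction}

The quasi-Bernoulli mixture of \citet{ZMD}, with a Gaussian location kernel, is
\begin{equation}\label{eq:model}
\begin{aligned}
w_l&=v_l\prod_{i<l}(1-v_i),\qquad v_l=1-b_l\beta_l,\\
b_l&\stackrel{iid}\sim\tilde p\,\delta_1+(1-\tilde p)\,\delta_\epsilon,\qquad \beta_l\stackrel{iid}\sim\text{Beta}(\alpha,1),\\
\theta_l&\stackrel{iid}\sim\cG=\No(0,\tau^2I_d),\\
c_i\mid w&\stackrel{iid}\sim\text{Categorical}(w),\qquad y_i\mid c_i,\theta\sim\No(\theta_{c_i},\sigma^2I_d).
\end{aligned}
\end{equation}
Throughout, $\tilde p\in(0,1)$ and $\alpha\in(0,1]$ are fixed, and $0\le\epsilon\le n^{-2}$. This includes the setting $\alpha=1$, $\epsilon=n^{-2.1}$ used in their experiments. It also includes $\epsilon=0$, which is a single prior, not depending on $n$, with a geometric number of components. The allocations $c_1,\dots,c_n$ induce a partition $\cA$ with $T$ blocks, and $p(\cdot\mid y)$ denotes the posterior. We do not assume that the data come from \eqref{eq:model}.

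\subsection{Limit of the Posterior Number of Clusters}

Let $\phi_\theta$ be the density of $\No(\theta,\sigma^2I_d)$, and put $f_G=\int\phi_\theta\,dG(\theta)$. Let $P$ be a distribution with a finite second moment. A \emph{projection} of $P$ is a probability measure $G^*$ on $\R^d$ that maximizes
\[
\ell(G)=\int\log f_G\,dP .
\]
We write $k_\sigma(P)\in\{1,2,\dots,\infty\}$ for the smallest number of support points of a projection. We call $P$ \emph{nonsingular} if it is not carried by a Lebesgue null set. A distribution $Q$ with mean $\mu$ is \emph{$s$-sub-Gaussian} if
\[
\int e^{\langle t,x-\mu\rangle}\,dQ(x)\le e^{s^2|t|^2/2}\qquad\text{for all }t\in\R^d .
\]

\begin{lemma}\label{lem:proj}
A projection exists, and it is unique if $P$ is nonsingular. A probability measure $G^*$ is a projection if and only if
\begin{equation}\label{eq:D}
D(\theta):=\int\frac{\phi_\theta}{f_{G^*}}\,dP\le1\qquad\text{for all }\theta\in\R^d .
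\end{equation}
In that case $D$ is real analytic and equals one on the support of $G^*$. If moreover $G^*=\sum_{j=1}^kw_j^*\delta_{\theta_j^*}$, then $P=\sum_jw_j^*Q_j$, where $Q_j=(\phi_{\theta_j^*}/f_{G^*})P$ is a $\sigma$-sub-Gaussian distribution with mean $\theta_j^*$. Finally, $k_\sigma(P)=1$ if and only if $P$ is $\sigma$-sub-Gaussian.
\end{lemma}

Condition \eqref{eq:D} is the population form of the gradient condition of \citet{Lindsay}. The posterior number of clusters always estimates $k_\sigma(P)$.

\begin{theorem}[Posterior limit]\label{thm:limit}
Let $y_1,y_2,\dots$ be independent draws from a nonsingular distribution $P$ with a finite second moment. If $k_\sigma(P)<\infty$, then
\[
p\bigl(T=k_\sigma(P)\mid y\bigr)\longrightarrow1\quad\text{in probability}.
\]
If $k_\sigma(P)=\infty$, then $p(T\le t\mid y)\to0$ almost surely for every $t$.
\end{theorem}

No compactness of the parameter space, bound on the number of components, or nondegeneracy of $D$ is assumed. When $P$ has density $f_G$, its projection is $G$. The theorem then reduces to well-specified consistency if $G$ is finitely supported, and to the divergence found by \citet{CCB} otherwise. Our interest is in distributions outside the model. By Lemma~\ref{lem:proj}, the posterior can settle on $k$ clusters only if $P$ is a mixture of $k$ distributions that are $\sigma$-sub-Gaussian. We turn to the converse.

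\subsection{Consistent Estimation for Clusters of Unknown Shape}

Suppose that
\[
P=\sum_{j=1}^{k_0}w_j^0P_j,\qquad P_j\text{ is $s$-sub-Gaussian with mean }\theta_j^0,\qquad s<\sigma .
\]
The $P_j$ are otherwise arbitrary. They may have different covariances, and they may be skewed, multimodal or discrete. Put
\[
\uw=\min_jw_j^0,\qquad \Delta=\min_{j\ne l}|\theta_j^0-\theta_l^0|,\qquad \gamma=1-s^2/\sigma^2,
\]
with $\Delta=\infty$ if $k_0=1$. For a sufficiently large absolute constant $C_0$, we assume
\begin{equation}\label{eq:sep}
\Delta^2\ge C_0\,\frac{\sigma^2}{\gamma}\log\frac{2}{\gamma\uw}.
\end{equation}
This condition involves neither $d$ nor $n$. The clusters may therefore overlap by a fixed amount, and in high dimension their diameters may be much larger than $\Delta$.

\begin{lemma}\label{lem:margin}
Under \eqref{eq:sep}, $P$ has a projection $G^*=\sum_{j=1}^{k_0}w_j^*\delta_{\theta_j^*}$ with $|w_j^*/w_j^0-1|\le\eta$ and $|\theta_j^*-\theta_j^0|\le\eta\sigma$, where $\eta=e^{-\Delta^2/(100\sigma^2)}$. It satisfies
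\begin{equation}\label{eq:margin}
D(\theta)\le1-\frac\gamma{10}\min\Bigl\{1,\ \min_j\frac{|\theta-\theta_j^*|^2}{\sigma^2}\Bigr\}\qquad\text{for all }\theta .
\end{equation}
The functions $\psi_j=w_j^*\phi_{\theta_j^*}/f_{G^*}$ satisfy $\int(1-\psi_j)\,dP_j\le\eta^{10}$ and $\int\psi_j\,dQ_j\ge3/4$.
\end{lemma}

We allow two relations between $P$, the data and the true labels $z_1,\dots,z_n$.
\begin{itemize}
\item[(R)] \emph{Random data.} The pairs $(z_i,y_i)$ are independent, with $z_i\sim\text{Categorical}(w^0)$ and $y_i\mid z_i\sim P_{z_i}$.
\item[(F)] \emph{Fixed data.} The pairs $(z_i,y_i)$ are arbitrary, $w_j^0$ is the proportion of points with label $j$, and $P_j$ is their empirical distribution.
\end{itemize}
The symbol $\E$ denotes expectation over the data, and has no effect under (F). Let $\err(\cA)$ be the smallest fraction of points that must be moved to turn $\cA$ into the true partition.

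\begin{theorem}[Posterior consistency under misspecification]\label{thm:main}
There is a constant $C$, depending only on $\alpha$ and $\tilde p$, with the following property. Assume \eqref{eq:sep} and either \textup{(R)} or \textup{(F)}. If
\[
n\ge N^C,\qquad\text{where}\quad N=d+\frac1{\uw}+\frac1\gamma+\frac\tau\sigma+\frac\sigma\tau+\max_j\frac{|\theta_j^0|}\sigma,
\]
then
\[
\E\,p(T\ne k_0\mid y)\le n^{-\alpha/7},\qquad
\E\sum_{\cA}\err(\cA)\,p(\cA\mid y)\le Ce^{-\Delta^2/(10\sigma^2)}+n^{-\alpha/7}.
\]
\end{theorem}

The bounds are uniform over the shapes of the clusters, and they allow $d$ and $k_0$ to grow as a power of $n$. The model is given an upper bound on the scale of the clusters, through $\sigma$, but is not given $k_0$, $\uw$ or $\Delta$. We have not optimized the exponents.

With $\sigma^2=2s^2$, condition \eqref{eq:sep} asks for $\Delta$ to exceed a constant times $s\sqrt{\log(2/\uw)}$. No procedure can improve this order. \citet{KS} showed that a Bernoulli variable with mean $w<1/2$ is sub-Gaussian with squared constant $(1-2w)/[2\log\{(1-w)/w\}]$. Hence, for $\Delta^2=2s^2\log\{(1-w)/w\}$, the distribution $(1-w)\delta_0+w\delta_\Delta$ is both one $s$-sub-Gaussian cluster and a mixture of two. At that separation $k_0$ is not identifiable.

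\subsection{Comparison with the Correctly Specified Kernel}

One might expect a wide kernel to lose the main advantage of a mixture model, its ability to resolve heavily overlapping components. On the line this does not happen.

\begin{theorem}[Robustness without separation]\label{thm:line}
Let $d=1$ and $P_0=\sum_{j=1}^{k_0}w_j^0\No(\theta_j^0,s_j^2)$, with all $w_j^0$ and $s_j$ positive.
\begin{itemize}
\item[\textup{(a)}] For every $\sigma>\max_js_j$ we have $k_\sigma(P_0)\le k_0$.
\item[\textup{(b)}] If the means are distinct and all $s_j$ equal $s$, there is $\bar\sigma>s$ such that $k_\sigma(P_0)=k_0$ for all $\sigma\in(s,\bar\sigma)$.
\item[\textup{(c)}] Suppose that $\sigma>\max_js_j$ and $k_\sigma(P_0)=k_0$. For every sufficiently large $A$, there is a neighborhood $\mathcal U$ of $P_0$ in the weak topology with the following property. If the data are independent draws from any $P\in\mathcal U$ that has a density, and \eqref{eq:model} is fitted to the data clipped to $[-A,A]$, then the posterior probability of $T=k_0$ tends to one in probability.
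\end{itemize}
\end{theorem}

The set $\mathcal U$ contains all sufficiently small distortions of the components, and all sufficiently small contaminations, however heavy their tails. Its size does not depend on $n$. By Lemma~\ref{lem:proj}, some control of the tails is unavoidable, and this is the only purpose of the clipping. The proof shows that it can be replaced by a fixed bound on $\int e^{x^2/(2\bar s^2)}dP(x)$, for some $\bar s\in(\max_js_j,\sigma)$. In contrast, under the correct kernel $\sigma=s$, an arbitrarily small increase in the true variance sends $T$ to infinity.

\section{Examples}

\subsection{Two Gaussian Clusters}

Let $P_0=\frac12\No(-a,s^2)+\frac12\No(a,s^2)$ with $a>0$. Its moment generating function is $e^{s^2t^2/2}\cosh(at)$, so it is $\sigma$-sub-Gaussian exactly when $\sigma^2\ge s^2+a^2$. For $\sigma<s$ its density is $f_G$ with $G$ continuous. Lemma~\ref{lem:proj} and Theorems~\ref{thm:limit} and~\ref{thm:line} give the whole picture:
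\[
T\longrightarrow
\begin{cases}
\infty,&\sigma^2<s^2,\\
2,&s^2\le\sigma^2<s^2+a^2,\\
1,&\sigma^2\ge s^2+a^2 .
\end{cases}
\]
The correct kernel is the left endpoint of the interval on which the answer is right. At every interior point, the answer is also robust in the sense of Theorem~\ref{thm:line}(c).

\subsection{One Cluster in High Dimension}

Let $P=\No(0,s^2I_d)$ and $\sigma^2=\tau^2=2s^2$. By Theorem~\ref{thm:main}, the posterior finds one cluster once $n$ exceeds a power of $d$. The nonparametric maximum likelihood estimator is a projection of the empirical distribution. It can have one atom only if that distribution is $\sigma$-sub-Gaussian, which forces $|y_1-\bar y|^2\le2\sigma^2\log n$. Since $|y_1-\bar y|^2$ is about $s^2d$, this requires $n$ to be exponential in $d$. Thus Theorem~\ref{thm:main} depends on the integration over the component locations, and could not be obtained by locating the maximum of the likelihood.

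\subsection{Spectral Embeddings}

\citet{ZMD} also ask whether their mixture can be combined with a Laplacian-based method \citep{RCY} to estimate the number of clusters. The rows of a spectral embedding are dependent and non-Gaussian, but case (F) applies to them. Suppose that $d$ and $k_0$ are fixed and the community proportions are bounded below. Suppose also that, with probability tending to one and up to a rotation, the scaled rows lie uniformly within $o(1)$ of $k_0$ distinct fixed points, one for each community. A distribution on a ball of radius $s$ is $s$-sub-Gaussian by Hoeffding's lemma. Theorem~\ref{thm:main} therefore gives $p(T=k_0\mid y)\to1$ in probability for every sufficiently small fixed $\sigma$.

\section{Discussion}

In this article, we have shown that the posterior number of clusters estimates a definite feature of the data distribution, $k_\sigma(P)$, whether or not the model is correct. When the kernel is wider than the clusters, this feature equals the true number of clusters over large nonparametric classes. The prior, the likelihood and the slice sampler of \citet{ZMD} need no modification.

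The user must choose $\sigma$, and gives up consistent estimation of the density. Some choice of resolution cannot be avoided, since every neighborhood of a mixture contains mixtures with more components \citep{Donoho}. Theorem~\ref{thm:main} shows that well separated clusters produce a whole interval of values of $\sigma$ with the same answer.

Two questions remain. The proof of Theorem~\ref{thm:line} counts sign changes, and we do not know which heavily overlapping mixtures in higher dimension have the same stability. Our results also concern the exact posterior, and say nothing about the time a sampler needs to reach it.

\appendix
\section{Proofs}

By rescaling we take $\sigma=1$, except in Theorem~\ref{thm:line}(b). The letters $C$ and $c$ denote positive constants that may change from line to line.

\begin{proof}[\bf Proof of Lemma~\ref{lem:proj}]
The function $\ell$ is finite on probability measures, because $P$ has a second moment. The subprobability measures are vaguely compact, and $G\mapsto f_G(x)$ is continuous and uniformly bounded on them. By Fatou's lemma $\ell$ is upper semicontinuous, so it attains its maximum. A maximizer has mass one, since normalizing increases $\ell$. By strict concavity of the logarithm, the densities of two maximizers agree $P$-almost everywhere. They are real analytic, so for nonsingular $P$ they agree everywhere, and Fourier inversion gives uniqueness.

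Put $r_\theta=\phi_\theta/f_{G^*}$. As $u$ decreases from $1/2$ to $0$, the functions $u^{-1}\log(1-u+ur_\theta)$ are bounded below and increase to $r_\theta-1$. Hence optimality implies \eqref{eq:D}. Conversely, \eqref{eq:D} gives $\ell(G)-\ell(G^*)\le\int D\,dG-1\le0$. The function $e^{|\theta|^2/2}D(\theta)$ is an everywhere finite Laplace transform, hence analytic. Since $\int D\,dG^*=1$, we have $D=1$ on the support of $G^*$. The remaining claims follow from
\begin{equation}\label{eq:mgf}
D(\theta_j^*+t)=e^{-|t|^2/2}\int e^{\langle t,x-\theta_j^*\rangle}\,dQ_j(x),
\end{equation}
together with $D(\theta_j^*)=1$ and $\nabla D(\theta_j^*)=0$.
\end{proof}

We next reduce to $\epsilon=0$. Let $p_{\epsilon,n}(\cA)$ be the prior probability of a partition. In the proofs of their Theorems 3 and 4 (arXiv numbering), \citet{ZMD} show that for $\alpha\le1$, $\epsilon(1+n/\alpha)<1$ and every $\cA$,
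\begin{align*}
\frac{p_{0,n}(\cA)}{p_{\epsilon,n}(\cA)}&\le1+\frac{\alpha n\epsilon}{\alpha+1-\alpha n\epsilon},\\
\frac{p_{\epsilon,n}(\cA)}{p_{0,n}(\cA)}&\le(1+\alpha\epsilon)^n\Bigl\{1+\tfrac{1-\tilde p}{\tilde p}\epsilon^2\bigl(1+\tfrac n\alpha\bigr)^3\Bigr\}^n\Bigl\{1+\tfrac{1-\tilde p}{\tilde p}\epsilon\bigl(1+\tfrac n\alpha\bigr)^2\Bigr\}.
\end{align*}
For $\epsilon\le n^{-2}$ and large $n$, both ratios are bounded by a constant depending on $\alpha$ and $\tilde p$. The likelihood of a partition does not involve $\epsilon$. So, whatever the data, the posterior probability of each partition is at most a constant times its value under $\epsilon=0$. It suffices to treat that case.

From now on $\epsilon=0$, and $\Pi$ is the prior law of $G=\sum_{l=1}^Kw_l\delta_{\theta_l}$, where $K=\min\{l:b_l=0\}$. Thus $T\le K$ and $\Pi(K>m)=\tilde p^{\,m}$ for integers $m\ge0$. Put $\lambda=\tilde p\alpha<\alpha$. On the simplex, $dw$ denotes Lebesgue measure in any $K-1$ of the coordinates.

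\begin{lemma}\label{lem:prior}
There are symmetric functions $h_K$ such that, for every measurable $F\ge0$,
\[
\int F\,d\Pi=\sum_{K\ge1}\frac1{K!}\int F\Bigl(\sum_lw_l\delta_{\theta_l}\Bigr)h_K(w)\,dw\prod_l\cG(d\theta_l),
\]
and, with $w_{\min}=\min_lw_l$,
\begin{equation}\label{eq:h}
w_{\min}^\alpha\le\frac{h_K(w)\prod_lw_l}{(1-\tilde p)\lambda^{K-1}}\le Kw_{\min}^\alpha .
\end{equation}
Also, for every $a>\lambda$,
\begin{equation}\label{eq:series}
\sum_{m\ge1}\frac{\lambda^m}{m!}\int_{(0,1]^m}x_{\min}^a\prod_{l=1}^m\frac{dx_l}{x_l}=\frac\lambda{a-\lambda}.
\end{equation}
\end{lemma}

\begin{proof}
Let $R_l=w_l+\dots+w_K$. Given $K$, the variables $w_l/R_l$, $l<K$, are independent $\text{Beta}(1,\alpha)$. The joint density of $(K,w)$ is therefore
\[
\frac{(1-\tilde p)\lambda^{K-1}}{\prod_lw_l}\;w_K^\alpha\prod_{l=1}^K\frac{w_l}{R_l}.
\]
Let $h_K$ be its sum over all orderings of $w$. The last product is the probability of the given ordering under size-biased sampling without replacement. So the middle term of \eqref{eq:h} is the expected $\alpha$th power of the weight sampled last, which is at least $w_{\min}^\alpha$. An index $l$ other than the lightest is last only if it comes after the lightest. Hence every $l$ is last with probability at most $w_{\min}/w_l$, and the expectation is at most $\sum_lw_{\min}w_l^{\alpha-1}\le Kw_{\min}^\alpha$.

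For \eqref{eq:series}, integrating out all coordinates but the smallest gives
\[
\sum_{m\ge1}\frac{\lambda^m}{(m-1)!}\int_0^1x^{a-1}\{\log(1/x)\}^{m-1}dx=\lambda\int_0^1x^{a-\lambda-1}dx.\qedhere
\]
\end{proof}

Given a projection $G^*=\sum_{j=1}^kw_j^*\delta_{\theta_j^*}$, we use the notation
\[
r_\theta=\frac{\phi_\theta}{f_{G^*}},\qquad r_G=\int r_\theta\,dG,\qquad L(G)=\prod_{i=1}^nr_G(y_i),\qquad Z=\int L\,d\Pi .
\]
The posterior of $G$ is $L\,d\Pi/Z$. Let $V_1,\dots,V_k$ be the Voronoi partition generated by the $\theta_j^*$, and put $q(\theta)=\min\{1,\min_j|\theta-\theta_j^*|^2\}$. The next lemma tests $P$ against the measures $r_GP$, following \citet{KV}.

\begin{lemma}\label{lem:test}
Suppose that the data are independent draws from $P$, or that they are fixed and $P$ is their empirical distribution.
\begin{itemize}
\item[\textup{(i)}] For $F\ge0$ we have $\E\prod_iF(y_i)\le(\int F\,dP)^n$. In particular,
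\[
\E L(G)\le\exp\Bigl\{-n\int(1-D)\,dG\Bigr\}\le1 .
\]
\item[\textup{(ii)}] Let $|\psi|\le1$, and let $E$ be the event $|n^{-1}\sum_i\psi(y_i)-\int\psi\,dP|\le\delta$. Then $E$ fails with probability at most $2e^{-n\delta^2/2}$. If $|\int\psi(r_G-1)\,dP|\ge2\delta$, then $\E\{L(G)1_E\}\le2e^{-n\delta^2/2}$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) follows from independence for random data, and from the inequality of arithmetic and geometric means for fixed data. For (ii), the measure $r_GP$ has mass $\int D\,dG\le1$. Complete it to a probability measure $Q$ by adding one point, at which $\psi=0$. For random data, $\E\{L(G)1_E\}\le Q^n(E)$, and both claims follow from Hoeffding's inequality. For fixed data, $E$ holds and $L(G)=e^{-n\KL(P\|Q)}\le e^{-2n\delta^2}$ by Pinsker's inequality.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:limit}]
Constants in this proof may depend on $P$ and on the prior. First let $k=k_\sigma(P)$ be finite, and put $d^*=kd+k-1$. We compare prior masses of shrinking neighborhoods, as \citet{CR} and \citet{RM} do in the well-specified case.

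\emph{Step 1: the denominator.} Parameterize the $k$-atom measures near $G^*$ by $\xi\in\R^{d^*}$, with $\xi^*$ corresponding to $G^*$. Near $\xi^*$, the first and second derivatives of $\log f_\xi(x)$ are bounded by $C(1+|x|)$ and $C(1+|x|^2)$. The score at $\xi^*$ has mean zero, because $\xi^*$ maximizes $\ell$, and it has finite variance. Taylor's formula gives $\sup|\log L|=O_P(1)$ over the ball $|\xi-\xi^*|\le n^{-1/2}$. This ball has prior mass at least $cn^{-d^*/2}$, so
\begin{equation}\label{eq:Zlow}
1/Z=O_P(n^{d^*/2}).
\end{equation}

\emph{Step 2: finitely many tests.} Choose smooth functions $0\le\chi_j\le1$, equal to one near $\theta_j^*$ and supported in $V_j\cap\{|\theta-\theta_j^*|<1\}$. Let $\mathcal F$ be the finite family consisting of the $\chi_j$, the coordinates of $\chi_j(\theta)(\theta-\theta_j^*)$, and $u_0(\theta)=\sum_j\chi_j(\theta)(1-|\theta-\theta_j^*|^2)$. Put
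\[
\rho(G)=\max_{u\in\mathcal F}\Bigl|\int u\,d(G-G^*)\Bigr|.
\]
Since $1-u_0\ge cq$ and $\int u_0\,dG^*=1$, we have $\int q\,dG\le C\rho(G)$. Let $C_0^2$ be the Banach space of functions whose derivatives of order at most two are continuous and vanish at infinity. For $v\in C_0^2$,
\[
\Bigl|v(\theta)-\sum_j\chi_j(\theta)\bigl\{v(\theta_j^*)+\langle\nabla v(\theta_j^*),\theta-\theta_j^*\rangle\bigr\}\Bigr|\le C\|v\|_{C^2}\,q(\theta).
\]
Consequently $|\int v\,d(G-G^*)|\le C_1\|v\|_{C^2}\,\rho(G)$ for some $C_1$ and all $G$.

The functions $\Psi(\theta)=\int\psi r_\theta\,dP$, with $\psi$ bounded and compactly supported, form a dense subspace of $C_0^2$. Indeed, a continuous functional $\Lambda$ on $C_0^2$ is a finite sum of derivatives of finite signed measures. If it annihilates every $\Psi$, then by Fubini's theorem the analytic function $\Lambda*\phi_0$ vanishes $P$-almost everywhere. As $P$ is nonsingular, this function vanishes identically. Taking Fourier transforms gives $\Lambda=0$, and density follows from the Hahn--Banach theorem.

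For each $u\in\mathcal F$, choose $\psi_u$ with $\|\Psi_u-u\|_{C^2}\le1/(2C_1)$. Then
\[
\max_{u\in\mathcal F}\Bigl|\int\psi_u(r_G-1)\,dP\Bigr|=\max_{u\in\mathcal F}\Bigl|\int\Psi_u\,d(G-G^*)\Bigr|\ge\rho(G)/2 .
\]
Let $\delta=n^{-1/2}\log n$. Apply Lemma~\ref{lem:test}(ii) to the normalized $\psi_u$, with tolerance $c\delta$. We obtain an event $E$ of probability tending to one such that $\E\{L(G)1_E\}\le2e^{-c(\log n)^2}$ whenever $\rho(G)>\delta$. By \eqref{eq:Zlow} and Markov's inequality, $p(\rho(G)>\delta\mid y)\to0$ in probability.

\emph{Step 3: surplus components.} The prior mass of $K>C\log n$ is at most $n^{-d^*}$ for large $C$. Suppose that $k<K\le C\log n$ and $\rho(G)\le\delta$. For large $n$, the support of each $\chi_j$ contains an atom of weight at least $w_j^*/(2K)$. Since $\int q\,dG\le C\delta$, this atom lies where $\chi_j=1$. Label these atoms $1,\dots,k$. Summing over the choices of labels turns $1/K!$ in Lemma~\ref{lem:prior} into $1/m!$, where $m=K-k$.

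Fix the weights $x_1,\dots,x_m$ and the locations of the other atoms. The condition $\rho(G)\le\delta$ confines $(w_1,\dots,w_{k-1})$ to a cube of side $2\delta$. Given the weights, it confines each of $\theta_1,\dots,\theta_k$ to a cube of side $CK\delta$. By \eqref{eq:h}, $h_K\le CK^{k+1}\lambda^mx_{\min}^\alpha/\prod_lx_l$ on this set.

The location of the atom of weight $x_{\min}$ must satisfy $q\le C\delta/x_{\min}$. Put $a=(\alpha-\lambda)/2$, which lies in $(0,1/2)$. Then $\cG(q\le z)\le Cz^a$ for all $z>0$. Using \eqref{eq:series} with exponent $\alpha-a>\lambda$, we obtain
\[
\Pi\bigl(K>k,\ \rho(G)\le\delta\bigr)\le n^{-d^*}+C(\log n)^C\delta^{d^*+a}=o(n^{-d^*/2}).
\]
Since $\E L(G)\le1$, it follows from \eqref{eq:Zlow} and Step 2 that $p(T>k\mid y)\to0$ in probability.

\emph{Step 4: missing clusters.} If $T<k$, some cell $V_j$ contains no occupied atom. Therefore
\[
p\bigl(T<k,\ \rho(G)\le\delta\mid y\bigr)\le\frac1Z\sum_{j=1}^k\int_{\rho\le\delta}\prod_{i=1}^n\Bigl\{\int_{V_j^c}r_\theta(y_i)\,dG(\theta)\Bigr\}\Pi(dG).
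\]
Here $G(V_j)\ge w_j^*/2$. By \eqref{eq:D}, the sum has expectation at most $\sum_j(1-w_j^*/2)^n$. With \eqref{eq:Zlow}, this proves the first assertion.

\emph{Step 5: the infinite case.} Let $k_\sigma(P)=\infty$, let $G^*$ be the projection, and let $t$ be a positive integer. The set $\mathcal M_t$ of subprobability measures with at most $t$ support points is vaguely compact. So $\ell$ attains its maximum $\ell_t$ there, and $\ell_t<\ell(G^*)$. Summing over the possible sets of occupied components gives
\[
p(y,T\le t)\le\Bigl(\int K^t\,d\Pi\Bigr)\sup_{H\in\mathcal M_t}\prod_if_H(y_i).
\]
As a neighborhood of $H$ shrinks, the $P$-integral of the supremum of $\log f_{H'}$ over it decreases to $\ell(H)$. A finite cover and the strong law give $\limsup n^{-1}\log p(y,T\le t)\le\ell_t$ almost surely.

For a lower bound on $p(y)$, fix $u\in(0,1)$ and take finitely supported $G_m\to G^*$ weakly. By dominated convergence, the limit of $\ell\{(1-u)G_m+u\delta_0\}$ is at least $\ell(G^*)+\log(1-u)$. So some finitely supported $H$ has $\ell(H)\ge\ell(G^*)+2\log(1-u)$. On a small neighborhood of its parameters, which has positive prior mass, $\log f_G(x)\ge\log f_H(x)-u(1+|x|)$ for all $x$. The strong law, followed by $u\to0$, gives $\liminf n^{-1}\log p(y)\ge\ell(G^*)$ almost surely. Hence $p(T\le t\mid y)\to0$.
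\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:margin}]
If $k_0=1$, take $G^*=\delta_{\theta_1^0}$; then $D(\theta)\le e^{-\gamma|\theta-\theta_1^0|^2/2}$, which implies \eqref{eq:margin}. Let $k_0\ge2$. Constants in this proof are absolute. Taking $C_0$ large makes $\Delta$ as large, and $\eta/(\gamma\uw)$ as small, as we need. Note that $k_0\le1/\uw$.

\emph{Step 1: a stationary point.} Let $\mathcal B$ be the compact convex set of parameters with $\sum_jw_j=1$, $|w_j/w_j^0-1|\le\eta$ and $|\theta_j-\theta_j^0|\le\eta$. For a point of $\mathcal B$, put $\psi_j=w_j\phi_{\theta_j}/\sum_lw_l\phi_{\theta_l}$. Let $l\ne j$, $v=\theta_l-\theta_j$ and $\Delta_{jl}=|\theta_l^0-\theta_j^0|$. We have $\psi_l\le\{w_l\phi_{\theta_l}/(w_j\phi_{\theta_j})\}^{1/2}$. Sub-Gaussianity and \eqref{eq:sep} then give
\[
\int\psi_l\,dP_j\le(2/\uw)^{1/2}\exp\bigl(-|v|^2/8+\eta|v|/2\bigr)\le\uw\,e^{-\Delta_{jl}^2/10}.
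\]
Summing over $l$ gives $\int(1-\psi_j)\,dP_j\le\eta^{10}$. Consider the signed measure
\[
\nu_j=\psi_jP-w_j^0P_j=\sum_{l\ne j}w_l^0\psi_jP_l-w_j^0(1-\psi_j)P_j .
\]
For a unit vector $u$ we have $\int e^{4|\langle u,x-\theta_j^0\rangle|}dP_l\le2e^{4\Delta_{jl}+8}$, with $\Delta_{jj}=0$. Applying the Cauchy--Schwarz inequality to each term of $\nu_j$ yields
\begin{equation}\label{eq:nu}
\int e^{2|\langle u,x-\theta_j^0\rangle|}\,d|\nu_j|(x)\le\eta^4\le\uw\eta^2 .
\end{equation}
Define $w_j'=\int\psi_j\,dP$ and $\theta_j'=\int x\psi_j\,dP/w_j'$. Then $w_j'-w_j^0=\nu_j(\R^d)$ and $w_j'(\theta_j'-\theta_j^0)=\int(x-\theta_j^0)\,d\nu_j$. By \eqref{eq:nu}, the continuous map $(w,\theta)\mapsto(w',\theta')$ sends $\mathcal B$ into itself. Let $G^*$ correspond to a fixed point, which exists by Brouwer's theorem. Then
\[
Q_j=\psi_jP/w_j^*=(w_j^0P_j+\nu_j)/w_j^*
\]
is a probability measure with mean $\theta_j^*$, and $\int(1-\psi_j)\,dQ_j\le2(\eta^{10}+\eta^2)\le1/4$. It remains to prove \eqref{eq:margin}, which also shows that $G^*$ is a projection.

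\emph{Step 2: near an atom.} Let $\theta=\theta_j^*+t$ with $0<|t|\le1$, and put $z=\langle t,x-\theta_j^*\rangle$. The identity \eqref{eq:mgf} holds by the definition of $Q_j$, so
\[
e^{|t|^2/2}D(\theta)=1+\int(e^z-1-z)\,dQ_j .
\]
With $u=t/|t|$, the integrand lies between $0$ and $C|t|^2e^{2|\langle u,x-\theta_j^0\rangle|}$. By \eqref{eq:nu}, the part $\nu_j/w_j^*$ of $Q_j$ contributes at most $C\eta|t|^2$. Put $a=(1-\gamma)|t|^2/2$ and $b=\langle t,\theta_j^0-\theta_j^*\rangle$, so that $|b|\le\eta|t|$. Then
\[
\int(e^z-1-z)\,dP_j\le e^{a+b}-1-b=(e^a-1)e^b+(e^b-1-b)\le e^a-1+C\eta|t|^2 .
\]
Since $w_j^0/w_j^*\le1+2\eta$, we conclude that $D(\theta)\le e^{-\gamma|t|^2/2}+C\eta|t|^2\le1-\gamma|t|^2/10$.

\emph{Step 3: away from the atoms.} Suppose that $t_j=\theta-\theta_j^*$ has norm at least one for every $j$. Using $f_{G^*}\ge w_j^*\phi_{\theta_j^*}$ in the integral against $P_j$,
\[
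D(\theta)\le\sum_j\frac{w_j^0}{w_j^*}e^{\eta|t_j|-\gamma|t_j|^2/2}\le(1+2\eta)\sum_je^{-\gamma|t_j|^2/4}.
\]
At most one $j$ has $|t_j|<\Delta/3$. The last sum is therefore at most $e^{-\gamma/4}+k_0e^{-\gamma\Delta^2/36}\le1-\gamma/5+\gamma/20$, by \eqref{eq:sep}. Hence $D(\theta)\le1-\gamma/10$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
Write $k=k_0$, and take $G^*$ and $\psi_j$ from Lemma~\ref{lem:margin}. The comparison of prior masses used for Theorem~\ref{thm:limit} loses a factor exponential in $kd$. Here we first localize the posterior crudely, and then compare each $G$ with a measure that has fewer atoms.

We write $a\lesssim b$ if $a\le(N\log n)^Cb$, with $C$ depending only on $\alpha$ and $\tilde p$. Only finitely many such bounds occur. By enlarging the exponent in $n\ge N^C$, we may assume that each quantity shown to be $\lesssim n^{-c}$ is as small as needed.

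\emph{Step 1: a good event.} Let $E_1$ be the event $\max_i|y_i|\le R$, where $R=N+\sqrt d\log n$. Consider the $k$-atom measures whose $kd+k-1$ free parameters are each within $1/n$ of those of $G^*$. On $E_1$ they satisfy $-\log L(G)\lesssim1$. By \eqref{eq:h}, minus the logarithm of their prior mass is also $\lesssim1$. So there is a nonrandom $B_0$, with $1\le B_0\lesssim1$, such that $Z\ge e^{-B_0}$ on $E_1$. Put
\[
B_1=B_0+\log n,\qquad B_2=10B_1/\gamma,\qquad\delta=(B_2/n)^{1/2}.
\]
Let $E$ be the event that $E_1$ holds and, for every $j$,
\begin{equation}\label{eq:good}
\Bigl|\frac1n\sum_i\psi_j(y_i)-w_j^*\Bigr|\le\delta,\qquad
J_j:=\frac1n\sum_i\nabla_\theta^2r_\theta(y_i)\Big|_{\theta=\theta_j^*}\preceq n^{-1/6}I_d .
\end{equation}
Note that $\nabla^2_\theta r_\theta(x)=r_\theta(x)\{(x-\theta)(x-\theta)^{\rm T}-I_d\}$ and $r_{\theta_j^*}\le1/w_j^*$. Also $\E J_j=\nabla^2D(\theta_j^*)\preceq0$.

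Under (R), the event $E$ fails with probability $\lesssim n^{-2/3}$. This follows from the sub-Gaussian tail bound for each coordinate, Lemma~\ref{lem:test}(ii), and Chebyshev's inequality for the Frobenius norm of $J_j-\E J_j$. Under (F), the event $E$ holds: averages equal their $P$-means, and sub-Gaussianity forces $|y_i-\theta_{z_i}^0|^2\le2\log n$.

\emph{Step 2: localization.} Define
\[
\cS(B)=\Bigl\{G:\ K\le B,\quad\int q\,dG\le\frac Bn,\quad\max_j|G(V_j)-w_j^*|\le\frac B{\sqrt n}\Bigr\}.
\]
If $\int q\,dG>\delta^2$, then $\E L(G)\le e^{-B_1}$, by \eqref{eq:margin} and Lemma~\ref{lem:test}(i). Now suppose that $\int q\,dG\le\delta^2$. For $\theta\in V_l$ we have
\[
\int|r_\theta-r_{\theta_l^*}|\,dP\le2\sqrt{q(\theta)}.
\]
When $q(\theta)=1$ this follows from \eqref{eq:D}. Otherwise put $t=\theta-\theta_l^*$ and $X=\phi_\theta/\phi_{\theta_l^*}$. The left side is $\int|X-1|\,dQ_l$. Since $Q_l$ is $1$-sub-Gaussian with mean $\theta_l^*$, we have $\int(X-1)^2dQ_l\le e^{|t|^2}-2e^{-|t|^2/2}+1\le4|t|^2$, which proves the bound.

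Let $a_l=G(V_l)-w_l^*$ and $M_{lj}=\int\psi_j\,dQ_l$. The bound gives
\[
\Bigl|\int\psi_j(r_G-1)\,dP-(aM)_j\Bigr|\le2\int\sqrt q\,dG\le2\delta .
\]
The matrix $M$ is stochastic with diagonal entries at least $3/4$, so $\|aM\|_1\ge\|a\|_1/2$. If $\|a\|_\infty>8k\delta$, then some $\psi_j$ meets the condition of Lemma~\ref{lem:test}(ii), and $\E\{L(G)1_E\}\le2e^{-B_1}$.

Choose $B\lesssim1$ with $B\ge B_2$, $B\ge8k\sqrt{B_2}$ and $\Pi(K>B)\le e^{-B_1}$. Together with $Z\ge e^{-B_0}$, these estimates give
\begin{equation}\label{eq:local}
\E\bigl\{1_E\,p(G\notin\cS(B)\mid y)\bigr\}\le3/n .
\end{equation}

Call an atom \emph{light} if its weight is at most $\omega=n^{-2/3}$. Let $\cS'$ consist of the measures in $\cS(2B)$ with no light atom. For $G\in\cS'$, every cell contains an atom, and all atoms in $V_j$ lie within $(2B)^{1/2}n^{-1/6}$ of $\theta_j^*$. For $\theta$ in that ball and $|x|\le R$, we have $|\phi_\theta(x)/\phi_{\theta_j^*}(x)-1|\lesssim|\theta-\theta_j^*|$. Since $\int\sqrt q\,dG\le(2B/n)^{1/2}$, there is a nonrandom $\zeta\lesssim n^{-1/2}$ such that
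\begin{equation}\label{eq:pointwise}
|1/r_G(x)-1|\le\zeta\qquad\text{for }G\in\cS',\ |x|\le R .
\end{equation}
The comparisons of likelihoods in Steps 3--5 are made on $E$.

\emph{Step 3: merging two atoms.} Let $G\in\cS'$ have $K>k$. Some cell $V_j$ contains two atoms; label them $1$ and $2$, with $w_2\le w_1$. Let $G'$ be obtained by replacing them with one atom of weight $\bar w=w_1+w_2$ at their barycenter $\bar\theta$. Then $G'\in\cS'$, and
\[
\sum_{l=1,2}w_l|\theta_l-\bar\theta|^2\le\sum_{l=1,2}w_l|\theta_l-\theta_j^*|^2\le2B/n .
\]
Expand $f_G-f_{G'}$ about $\bar\theta$. The linear terms cancel, leaving
\[
f_G(y_i)-f_{G'}(y_i)=\frac12\sum_{l=1,2}w_l(\theta_l-\bar\theta)^{\rm T}\,\nabla^2_\theta\phi_{\xi_{il}}(y_i)\,(\theta_l-\bar\theta),
\]
with $\xi_{il}$ between $\bar\theta$ and $\theta_l$. By \eqref{eq:pointwise} and the formula for the Hessian, $\nabla^2_\theta\phi_{\xi_{il}}(y_i)/f_{G'}(y_i)$ differs from $\nabla^2_\theta r_{\theta_j^*}(y_i)$ by $\lesssim n^{-1/6}$ in operator norm. Thus \eqref{eq:good} gives
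\[
\log\frac{L(G)}{L(G')}\le\sum_i\frac{f_G(y_i)-f_{G'}(y_i)}{f_{G'}(y_i)}\lesssim n^{-1/6},
\]
and so $L(G)\le2L(G')$.

The change of variables $(w_1,w_2,\theta_1,\theta_2)\mapsto(\bar w,w_2,\bar\theta,\theta_2-\theta_1)$ has unit Jacobian. By \eqref{eq:h}, $h_K(w)\le2Kh_{K-1}(w')/w_2$, where $w'$ denotes the weights of $G'$. The density $g$ of $\cG$ is log-concave and bounded by $\tau^{-d}$, so $g(\theta_1)g(\theta_2)\le\tau^{-d}g(\bar\theta)$. Integrating $1/w_2$ over $(\omega,1)$ gives at most $\log n$. The difference $\theta_2-\theta_1$ lies in a cube of side $\kappa=4(2B)^{1/2}n^{-1/6}$, and integrating over it gives the factor $(\kappa/\tau)^d\le\kappa/\tau$. There are fewer than $K^2$ choices of the pair, and $K\le2B$. Summing over $K$ in Lemma~\ref{lem:prior}, we find
\begin{equation}\label{eq:merge}
\int_{\cS'\cap\{K>k\}}L\,d\Pi\lesssim n^{-1/6}Z .
\end{equation}

\emph{Step 4: deleting the light atoms.} Let $G\in\cS(B)$ have $m\ge1$ light atoms. Write $H=\sum_{l=1}^mx_l\delta_{\vartheta_l}$ for their sum, and $x=\sum_lx_l\le B\omega\le1/2$ for its mass. Then $G=(1-x)G'+H$, where $G'\in\cS'$ has $K'=K-m$ atoms with weights $w'$. By \eqref{eq:pointwise},
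\[
L(G)\le L(G')\,W(H),\qquad W(H):=\prod_i\bigl\{1-x+(1+\zeta)r_H(y_i)\bigr\}.
\]
The factor $W(H)$ does not involve $G'$. Lemma~\ref{lem:test}(i) and \eqref{eq:D} give $\E W(H)\le(1+\zeta x)^n\le2$, because $n\zeta B\omega\lesssim n^{-1/6}$.

Passing from $w$ to $(w',x_1,\dots,x_m)$ introduces the Jacobian $(1-x)^{K'-1}$. By \eqref{eq:h},
\[
(1-x)^{K'-1}h_K(w)\le2B\,h_{K'}(w')\,\frac{\lambda^m}{\prod_lx_l}\Bigl(\frac{x_{\min}}{w'_{\min}}\Bigr)^\alpha .
\]
Summing over the positions of the light atoms turns $1/K!$ into $1/(K'!\,m!)$. Therefore
\begin{equation}\label{eq:delete}
\int_{\cS(B)\setminus\cS'}L\,d\Pi\le2B\,U\int_{\cS'}\Bigl(\frac\omega{w_{\min}}\Bigr)^\alpha L\,d\Pi,
\end{equation}
where
\[
U=\sum_{1\le m\le B}\frac{\lambda^m}{m!}\int_{((0,\omega]\times\R^d)^m}\Bigl(\frac{x_{\min}}\omega\Bigr)^\alpha W(H)\prod_{l=1}^m\frac{dx_l}{x_l}\,\cG(d\vartheta_l).
\]
By \eqref{eq:series}, $\E U\le2\lambda/(\alpha-\lambda)$. On $\cS'$ the factor $(\omega/w_{\min})^\alpha$ is at most one. When $K=k$ it is $\lesssim n^{-2\alpha/3}$, since the weights are then the masses of the cells. By \eqref{eq:merge}, the right side of \eqref{eq:delete} is $\lesssim Un^{-\alpha/6}Z$. Combining this with Step 1, \eqref{eq:local} and \eqref{eq:merge},
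\begin{equation}\label{eq:final}
\E\,p\bigl(G\notin\cS'\text{ or }K\ne k\mid y\bigr)\lesssim n^{-\alpha/6}.
\end{equation}

\emph{Step 5: the allocations.} Let $G\in\cS'$ have $K=k$, so that each cell holds one atom. Given $G$ and the data, the allocations are independent. The probability that $y_i$ goes to the atom in $V_j$ lies between $\psi_j(y_i)/2$ and $2\psi_j(y_i)$. By \eqref{eq:good}, this atom is unoccupied with probability at most $\exp\{-\sum_i\psi_j(y_i)/2\}\le e^{-n\uw/4}$. With \eqref{eq:final}, this gives $\E\,p(T\ne k\mid y)\lesssim n^{-\alpha/6}$.

For the same $G$, the conditional mean of $\err(\cA)$ is at most $2n^{-1}\sum_i\{1-\psi_{z_i}(y_i)\}$. By Lemma~\ref{lem:margin}, this quantity has expectation at most $2\eta^{10}=2e^{-\Delta^2/10}$. Passing to $\epsilon>0$ costs a constant factor, and enlarging $C$ gives both assertions.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:line}]
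(a) We count the zeros of $D-1$, as \citet{LR} and \citet{PW} do for empirical distributions. We combine this with the heat-flow argument of \citet{KMV}. Zeros are real and are counted with multiplicity.

Say that a signed measure $\nu$ on $\R$ has \emph{order at most $m$} if $S\nu$ is a nonzero nonnegative measure for some polynomial $S$ of degree at most $m$ with only real roots. Multiplication by a positive function preserves this property. Suppose that $\nu$ has order at most $m$ and that $F(\theta)=\int e^{\theta x}d\nu(x)$ converges absolutely for all $\theta$. Then $S(d/d\theta)F>0$. By Rolle's theorem, each factor $d/d\theta-a=e^{a\theta}(d/d\theta)e^{-a\theta}$ lowers the number of zeros by at most one. So $F$ has at most $m$ zeros; this is the classical rule of signs.

We need two further facts. First, convolution with a Gaussian density does not raise the order of a finite measure. Indeed, the convolution is a positive function times a transform of the kind just considered, so it has at most $m$ zeros, and we may take $S$ to have exactly those roots. Second, adding $r$ atoms to an atomless measure raises its order by at most $2r$. For this, multiply $S$ by $(x-\mu)^2$ for each new atom $\mu$.

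Let $p_0$ be the density of $P_0$, and let $G^*$ be its projection. Start from $-G^*$, which has order zero. Convolve it with Gaussians of total variance one, inserting $w_j^0\delta_{\theta_j^0}$ when the variance used so far is $1-s_j^2$. The result is $p_0-f_{G^*}$, which therefore has order at most $2k_0$. Now
\[
e^{\theta^2/2}\{D(\theta)-1\}=\int e^{\theta x}\,\frac{\phi_0(x)}{f_{G^*}(x)}\{p_0(x)-f_{G^*}(x)\}\,dx,
\]
and the integral converges absolutely by \eqref{eq:D}. So $D-1$ has at most $2k_0$ zeros. Each support point of $G^*$ is a zero of multiplicity at least two, which proves (a). If there are exactly $k_0$ support points, they account for all the zeros, and then
\begin{equation}\label{eq:nondeg}
D''(\theta_j^*)<0\ \text{ for all }j,\qquad D<1\ \text{ off the support of }G^* .
\end{equation}

(b) Otherwise there are $\sigma_m\downarrow s$ whose projections $G_m$ have fewer than $k_0$ support points. Let $G_0=\sum_jw_j^0\delta_{\theta_j^0}$. By optimality and convexity,
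\[
\KL\{P_0\,\|\,G_m*\No(0,\sigma_m^2)\}\le\KL\{P_0\,\|\,G_0*\No(0,\sigma_m^2)\}\le\KL\{\No(0,s^2)\,\|\,\No(0,\sigma_m^2)\}\to0 .
\]
Hence the characteristic functions of $G_m$ converge to that of $G_0$. But a weak limit of measures with fewer than $k_0$ support points cannot have $k_0$ of them.

(c) Fix $\bar s\in(\max_js_j,1)$ and $M>\int e^{x^2/(2\bar s^2)}dP_0$. Let $\mathcal P$ be the set of distributions with $\int e^{x^2/(2\bar s^2)}dP\le M$. Take $P_m\in\mathcal P$ converging weakly to $P_0$, with projections $G_m$ and corresponding functions $D_m$. We claim that $G_m$ has exactly $k_0$ support points for large $m$.

Let $G_\infty$ be a vague subsequential limit of $G_m$. Along the subsequence, $f_{G_m}\to f_{G_\infty}$ locally uniformly. In the inequality $\int\phi_\theta/(f_{G_m}+a)\,dP_m\le1$, let $m\to\infty$ and then $a\downarrow0$. This gives $\int\phi_\theta/f_{G_\infty}\,dP_0\le1$ for all $\theta$. Thus $G_\infty\ne0$, and integrating against $G_\infty$ shows that it has mass one. By Lemma~\ref{lem:proj}, $G_\infty=G^*$. So $G_m\to G^*$ weakly, and $G_m$ eventually has at least $k_0$ support points.

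Choose $R$ such that $G_m([-R,R])\ge1/2$ for large $m$. Then
\[
\frac{\phi_\theta(x)}{f_{G_m}(x)}\le Ce^{(|\theta|+R)|x|-\theta^2/2},\qquad\text{and so}\qquad D_m(\theta)\le CMe^{\bar s^2(|\theta|+R)^2/2-\theta^2/2}.
\]
As $\bar s<1$, we have $D_m<1$ outside a fixed compact interval. The first bound and the definition of $\mathcal P$ also give uniform integrability, so $D_m\to D$ and $D_m''\to D''$ uniformly on that interval. By \eqref{eq:nondeg}, for large $m$ the function $D_m$ is strictly concave on $k_0$ small intervals and is less than one elsewhere. It thus attains its maximum value one at no more than $k_0$ points, and the claim follows.

Since the weak topology is metrizable, there is an open set $\mathcal V\ni P_0$ such that $k_\sigma=k_0$ on $\mathcal V\cap\mathcal P$. Let $P^A$ be the law of a draw from $P$ clipped to $[-A,A]$. For large $A$ we have $P_0^A\in\mathcal V$ and $\int e^{x^2/(2\bar s^2)}dP_0^A<M$. The set
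\[
\mathcal U=\Bigl\{P:\ P^A\in\mathcal V,\quad\int e^{x^2/(2\bar s^2)}dP^A<M,\quad P\{(-A,A)\}>0\Bigr\}
\]
is weakly open and contains $P_0$. If $P\in\mathcal U$ has a density, then $P^A$ is nonsingular and $k_\sigma(P^A)=k_0$. Theorem~\ref{thm:limit} completes the proof.
\end{proof}

\end{document}
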